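# The Bit Complexity of Nonconvex Minimax Optimization in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated minimax methods save communication through local training, client sampling and compression. Known lower bounds count oracle calls, so they do not limit what these devices can achieve together. We determine, up to logarithmic factors and in polynomially large dimension $d$, how many **bits** an **arbitrary randomized protocol** with $N$ clients needs to find an $\varepsilon$-stationary point. For nonconvex-concave problems the answer is $\widetilde\Theta(d\sqrt N\varepsilon^{-3})$. For nonconvex-strongly-concave problems with condition number $\kappa\gtrsim N$, it is $\widetilde\Theta(d\sqrt{N\kappa}\,\varepsilon^{-2})$. If only the average objective is strongly concave, it rises to $\widetilde\Theta(dN^{3/4}\sqrt\kappa\,\varepsilon^{-2})$, which is also a lower bound for nonconvex-PL problems. The lower bounds lose no logarithms and allow unlimited local computation and free broadcast.

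## 1 Introduction

Fair classification, robust training and AUROC maximization lead to minimax problems that are nonconvex in the model parameters. In federated learning the data stay with $N$ clients, and the problem takes the form

$$\min_{x\in\mathbb R^d}\ \Phi(x),\qquad \Phi(x)=\max_{y\in Y}F(x,y),\qquad F=\frac1N\sum_{i=1}^Nf_i. \tag{1}$$

Here $Y\subseteq\mathbb R^d$, and only client $i$ has access to $f_i$.

Wu, Sun, Hu, Zhang and Huang [1] solve (1) in $O(\varepsilon^{-6})$ rounds in the nonconvex-concave (NC-C) setting. They need $O(\kappa^2\varepsilon^{-2})$ rounds in the nonconvex-PL (NC-PL) and nonconvex-strongly-concave (NC-SC) settings. In each round, every client uploads full vectors.

A protocol could also sample clients, compress messages, solve local problems exactly or send sketches of whole functions. Since all iterations use the same $d$ coordinates, it might reuse what it has already sent. This raises the question:

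> **How much communication does problem (1) require when nothing is assumed about the algorithm?**

We answer it in high dimension. Below, $L$ is the smoothness constant, $\Delta$ the initial gap and $D$ the radius of $Y$.

1. **NC-C.** The complexity is $\widetilde\Theta(d\sqrt N L^2D\Delta\varepsilon^{-3})$ bits.
2. **NC-PL.** At least $\Omega(dN^{3/4}\sqrt\kappa L\Delta\varepsilon^{-2})$ bits are needed. This is tight up to logarithms on the subclass where $F$ is strongly concave in $y$.
3. **NC-SC.** When every $f_i$ is strongly concave in $y$, the complexity is $\widetilde\Theta(d\sqrt{N\kappa}L\Delta\varepsilon^{-2})$ bits.

## 2 Related Works

### 2.1 Single-Machine Minimax

**NC-C setting.** Accelerated methods use $\widetilde O(\varepsilon^{-3})$ gradients [3, 4]. Oracle lower bounds were recently proved in [5, 6].

**NC-SC setting.** The gradient complexity is $\widetilde\Theta(\sqrt\kappa\varepsilon^{-2})$ [3, 7, 8]. The closest work to ours is Zhou's study of finite sums [9]. For zero-respecting algorithms and large $\kappa$, it proves lower bounds of $\sqrt{N\kappa}\varepsilon^{-2}$ component calls under individual smoothness and $N^{3/4}\sqrt\kappa\varepsilon^{-2}$ under averaged smoothness. The first is matched there for bilinear coupling, and the second is matched by [7].

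**NC-PL setting.** Pan and Li [10] prove a deterministic oracle lower bound.

### 2.2 Distributed/Federated Minimax

Round bounds for local methods appear in [1, 2], and compressed methods for variational inequalities in [11]. Arjevani and Shamir [12] prove round lower bounds for convex minimization under a span assumption, and ask for assumption-free bounds.

Unrestricted bit lower bounds are known for convex problems. They are of order $d\log(1/\varepsilon)$ per client [13, 14], or concern linear systems, regression and linear programs [15, 16]. They do not give the product of $d$ with a nonconvex iteration count.

**Table 1.** Total communication, omitting $L,D,\Delta$. Earlier round bounds are multiplied by $Nd$ and count real numbers. The assumptions of [1] differ from ours.

| Type | Reference | Upper bound | Lower bound for all protocols |
|---|---|---|---|
| NC-C | FedSGDA+ [1] | $O(dN\varepsilon^{-6})$ | – |
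| | [4], run on all clients | $\widetilde O(dN\varepsilon^{-3})$ | – |
| | Theorem 3.3 | $\widetilde O(d\sqrt N\varepsilon^{-3})$ | $\Omega(d\sqrt N\varepsilon^{-3})$ |
| NC-PL | FedSGDA-M [1] | $O(dN\kappa^2\varepsilon^{-2})$ | – |
| | Theorem 3.4 | $\widetilde O(dN^{3/4}\sqrt\kappa\varepsilon^{-2})$ if $F$ is strongly concave | $\Omega(dN^{3/4}\sqrt\kappa\varepsilon^{-2})$ |
| NC-SC | [3], run on all clients | $\widetilde O(dN\sqrt\kappa\varepsilon^{-2})$ | – |
| | Theorem 3.5 | $\widetilde O(d\sqrt{N\kappa}\varepsilon^{-2})$ | $\Omega(d\sqrt{N\kappa}\varepsilon^{-2})$ |

**Relation to Existing Works.** The lower bounds are the main contribution. Interleaving a nonconvex chain with dual chains comes from [7, 8], and radial truncation from [20]. Hiding a path among decoys is in the spirit of [17, 18]. Our repeated replacement of conditioned inputs by unconditioned ones is analogous to density restoration in lifting theorems [19]. The upper bound adapts the Catalyst scheme of [7] and saddle-point SVRG [21].

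## 3 Algorithm and Complexity Analysis

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants.

**Assumption 3.1.** Each $\nabla f_i$ is $L$-Lipschitz, $\|\nabla f_i(0,0)\|\le G_0$, and $\Phi(0)-\inf\Phi\le\Delta$.

**Definition 3.2.** In a *protocol*, client $i$ knows $f_i$ completely. Computation, interaction and randomness are unrestricted, and the server outputs a point. For a class of problems, $\mathrm{Bits}$ is the least worst-case number of bits with which a protocol finds an $\varepsilon$-stationary point with probability at least $2/3$ on every instance.

Our lower bounds hold even if all messages are public and only the clients' bits are charged. They therefore cover stochastic gradient methods too. Our upper bounds count both directions on every server–client link.

Throughout, for a sufficiently large $C$, we assume

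$$N\ge5,\qquad \varepsilon\le\min\{G_0,\sqrt{L\Delta}\}/C,\qquad d\ge(N\kappa L\Delta/\varepsilon^2)^C.$$

Only the lower bounds use the condition on $d$. The notation $\widetilde O$ hides polylogarithmic factors in $d,N,\kappa,L\Delta/\varepsilon^2$ and $G_0/\varepsilon$.

**Algorithm 1.** In the NC-C setting, first subtract $\frac\mu2\|y\|^2$ from each $f_i$, with $\mu=\varepsilon^2/(8LD^2)$. Set $\sigma=L/N$ if all $f_i$ are concave in $y$, and $\sigma=L/\sqrt N$ otherwise. Define
$$F_{\bar x,\bar y}(x,y)=F(x,y)+L\|x-\bar x\|^2-\tfrac\sigma2\|y-\bar y\|^2.$$

1. Starting from $\bar x=0$, repeatedly replace $\bar x$ by an approximate minimizer of $\Phi+L\|\cdot-\bar x\|^2$. Output the new point once a step has length at most $\varepsilon/(16L)$.
2. Compute each minimizer by applying Nesterov's method to $\bar y\mapsto\min_x\max_{y\in Y}F_{\bar x,\bar y}$.
3. Solve each of these saddle problems by SVRG, contacting one random client per inner step. Round every transmitted coordinate to $\widetilde O(1)$ bits.

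### 3.1 Nonconvex-Concave (NC-C) Problems

Each $f_i(x,\cdot)$ is concave, and $Y$ is the ball of radius $D$ about the origin. As in [1], stationarity means $\|\nabla\Phi_{1/2L}(x)\|\le\varepsilon$, where $\Phi_{1/2L}(x)=\min_z\Phi(z)+L\|z-x\|^2$. In this setting we put $\kappa=L^2D^2/\varepsilon^2$.

**Theorem 3.3.** *If $\kappa\ge CN$, then*
$$c\,\frac{d\sqrt N L^2D\Delta}{\varepsilon^3}\le\mathrm{Bits}\le\widetilde O\Big(\frac{d\sqrt N L^2D\Delta}{\varepsilon^3}\Big).$$

**Remark (Complexity).** Fix $N,L,D,\Delta$. Any method that sends $\widetilde O(d)$ bits per round needs $\widetilde\Omega(\varepsilon^{-3})$ rounds, whatever its messages contain.

### 3.2 Nonconvex-PL (NC-PL) Problems

Now $Y=\mathbb R^d$ and $\|\nabla_yF(x,y)\|^2\ge2\mu(\Phi(x)-F(x,y))$. We put $\kappa=L/\mu$, and stationarity means $\|\nabla\Phi(x)\|\le\varepsilon$.

**Theorem 3.4.** *If $\kappa\ge C\sqrt N$, then*
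$$\mathrm{Bits}\ge c\,\frac{dN^{3/4}\sqrt\kappa\,L\Delta}{\varepsilon^2}.$$
*This already holds when $F(x,\cdot)$ is $\mu$-strongly concave. On that subclass, Algorithm 1 attains the bound up to logarithmic factors.*

### 3.3 Nonconvex-Strongly-Concave (NC-SC) Problems

The setting is that of Section 3.2, with every $f_i(x,\cdot)$ now $\mu$-strongly concave.

**Theorem 3.5.** *If $\kappa\ge CN$, then*
$$c\,\frac{d\sqrt{N\kappa}\,L\Delta}{\varepsilon^2}\le\mathrm{Bits}\le\widetilde O\Big(\frac{d\sqrt{N\kappa}\,L\Delta}{\varepsilon^2}\Big).$$

**Remark (Proof outline).** Most clients hold random reflections. We show that $cNd$ bits advance a protocol only $O(1)$ steps along a new Krylov sequence of their sum, even after extensive earlier communication (Lemma B.3). The same matrices can therefore be used in each of $T\asymp L\Delta/\varepsilon^2$ stages.

Other clients hold a table that links the end of each stage to the start of the next, with the true links hidden among decoys. Every stationary point reveals the last link (Lemma B.6), and no protocol can skip stages (Lemma B.7). Only one stage acts on the dual variable at a stationary point. This keeps the dual solution bounded, as Theorem 3.3 requires.

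**Limitation.** We do not settle the full NC-PL class, small $\kappa$, $N\le4$ or low dimension. The exponent in the dimension condition is not optimized. Unlike [1], we assume neither bounded heterogeneity nor Lipschitz continuity in $x$. We make no claim about sample complexity.

## 4 Conclusion

For high-dimensional, ill-conditioned federated minimax problems, the costs of dimension, conditioning and nonconvexity multiply. In the NC-C and NC-SC settings, acceleration with client sampling and plain rounding is optimal in bits up to logarithms. No other use of local computation or compression does better in the worst case.

## References

[1] X. Wu, J. Sun, Z. Hu, A. Zhang, H. Huang. Solving a class of non-convex minimax optimization in federated learning. NeurIPS 2023.

[2] P. Sharma, R. Panda, G. Joshi, P. Varshney. Federated minimax optimization: Improved convergence analyses and algorithms. ICML 2022.

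[3] T. Lin, C. Jin, M. Jordan. Near-optimal algorithms for minimax optimization. COLT 2020.

[4] K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh. Efficient algorithms for smooth minimax optimization. NeurIPS 2019.

[5] Q. Wu, Z. Gu, J. Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233.

[6] S. Pan, T. Zheng, J. Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235.

[7] S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, N. He. The complexity of nonconvex-strongly-concave minimax optimization. UAI 2021.

[8] H. Li, Y. Tian, J. Zhang, A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. NeurIPS 2021.

[9] Q. Zhou. Near-optimal complexity of finite-sum nonconvex-strongly-concave minimax optimization. arXiv:2610.04944.

[10] S. Pan, J. Li. Lower bounds for nonconvex-PŁ minimax optimization. arXiv:2608.26799.

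[11] A. Beznosikov, P. Richtárik, M. Diskin, M. Ryabinin, A. Gasnikov. Distributed methods with compressed communication for solving variational inequalities, with theoretical guarantees. NeurIPS 2022.

[12] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS 2015.

[13] J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. J. Complexity, 1987.

[14] D. Alistarh, J. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222.

[15] S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. SODA 2020.

[16] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC 2024.

[17] Y. Babichenko, S. Dobzinski, N. Nisan. The communication complexity of local search. STOC 2019.

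[18] S. Assadi, Y. Chen, S. Khanna. Polynomial pass lower bounds for graph streaming algorithms. STOC 2019.

[19] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS 2017.

[20] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[21] B. Palaniappan, F. Bach. Stochastic variance reduction methods for saddle-point problems. NeurIPS 2016.

[22] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*, Chapter 5. Cambridge, 2019.

[23] V. Strassen. The existence of probability measures with given marginals. Ann. Math. Statist., 1965.

[24] Y. Gordon. Some inequalities for Gaussian processes and applications. Israel J. Math., 1985.

[25] M. Schmidt, N. Le Roux, F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. NeurIPS 2011.

## Appendix A: Preliminary Results

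Fix integers $n\ge3$, $k$, $T$ and a large even $m$. Put $J=33k$, $\tau=m^{-1/10}$ and $\Lambda=m^{1/C_0}$, and assume $n,J,T,\log m\le\Lambda$.

We write $O^*(a)$ for a quantity of norm at most $\Lambda^Ca$, with $C$ independent of $C_0$. The constant $C_0$ is chosen last, so that $O^*(\sqrt\tau)=o(1)$ as $m\to\infty$. Probabilistic estimates hold *with overwhelming probability* (w.o.p.), meaning outside an event of probability $e^{-m^c}$. We intersect only polynomially many such events.

The rounding $\lfloor w\rceil$ of $w\in\mathbb R^m$ clips coordinates to $[-m,m]$ and rounds them to multiples of $m^{-2}$. It takes $O(m\log m)$ bits.

A *random reflection* is $2P-I$, where $P$ projects onto a uniformly random $m/2$-dimensional subspace. We use three classical facts.

**Concentration [22].** Under Haar measure on $SO(m)$, and hence under the law of a random reflection, sets of measures $\alpha,\alpha'$ have squared Frobenius distance at most $\frac Cm\log\frac2{\alpha\alpha'}$. Both laws have mean zero. So if $H$ has either law and is independent of a matrix $U$ and a vector $w$, concentration applied to each row of $U$ gives, w.o.p.,
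$$\|UHw\|\le\tau^4\|U\|_F\|w\|. \tag{2}$$
This also covers uniform and Gaussian vectors in place of $Hw$.

**Strassen's theorem [23].** Let $\nu,\nu'$ be probability measures on a compact metric space. Suppose $\nu(S)\le\nu'(S^r)+\delta$ for all closed $S$, where $S^r$ is the closed $r$-neighbourhood. Then $\nu,\nu'$ can be coupled within distance $r$ with probability at least $1-\delta$.

**Gordon's inequality [24].** Suppose centered Gaussian processes satisfy $\mathbb E(X_{uw}-X_{u'w'})^2\le\mathbb E(Y_{uw}-Y_{u'w'})^2$, with equality when $u=u'$. Then $\mathbb E\min_u\max_wX_{uw}\ge\mathbb E\min_u\max_wY_{uw}$.

Let $G_1,\dots,G_n$ be independent random reflections, and let $W=\sum_iG_i/\sqrt{n-1}$.

**Lemma A.1.** *W.o.p., $\|W\|\le2+\tau$.*

*Proof.* Realize the $+1$ eigenspace of $G_i$ as the kernel of a standard Gaussian $\frac m2\times m$ matrix $Z_i$. Let $\mathcal U$ be the set of tuples of unit vectors $(u_i)$ for which some unit $x$ satisfies
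$$\sum_i(2\langle x,u_i\rangle^2-1)\ge2\sqrt{n-1}+\tau.$$
If $\lambda_{\max}(W)>2+\tau$, then $X:=\min_{\mathcal U}\sum_i\|Z_iu_i\|$ is zero.

Compare $\sum_i\langle w_i,Z_iu_i\rangle$ with $\sum_i(\langle g'_i,w_i\rangle-\langle g_i,u_i\rangle)$, for unit $w_i$ and standard Gaussian $g_i,g_i'$. Gordon's inequality gives
$$\mathbb EX\ge n(\sqrt{m/2}-1)-\mathbb E\max_{\mathcal U}\sum_i\langle g_i,u_i\rangle.$$

Gram–Schmidt gives orthonormal $\hat g_i$ with $\mathbb E\|g_i-\sqrt m\hat g_i\|\le C\sqrt n$. Given $(u_i)\in\mathcal U$ and its vector $x$, define $\alpha,\alpha'\in[0,\pi/2]$ by
$$n\sin^2\alpha=\sum_i\langle\hat g_i,x\rangle^2\le1,\qquad n\cos^2\alpha'=\sum_i\langle u_i,x\rangle^2.$$
Then $\cos2\alpha'\ge\sin2\alpha+\tau/n$, so $\alpha+\alpha'\le\pi/4-\tau/(2n)$. Splitting along $x$ and $x^\perp$ and using Cauchy–Schwarz,
$$\sum_i\langle\hat g_i,u_i\rangle\le n\sin(\alpha+\alpha')\le n/\sqrt2-\tau/3.$$
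Hence $\mathbb EX\ge\tau\sqrt m/3-Cn^{3/2}$. Since $X$ is $\sqrt n$-Lipschitz in $(Z_i)$, it is positive w.o.p. Finally, $-W$ has the same law as $W$. ∎

For $z\in(\mathbb R^m)^n$, define
$$\Sigma z=\sum_iz_i,\qquad(Bz)_i=\frac{\Sigma z-z_i}{\sqrt{n-1}},\qquad\mathcal T_G=\operatorname{diag}(G_i)B,\qquad[z,z']=\langle z,Bz'\rangle.$$
Thus $\mathcal T_G$ is the normalized non-backtracking operator. It is self-adjoint for the indefinite form $[\cdot,\cdot]$. Direct calculation, using $B^2=I+\frac{n-2}{\sqrt{n-1}}B$, gives
$$\langle\Sigma z,\Sigma z'\rangle=\langle z,z'\rangle+\sqrt{n-1}\,[z,z'],\qquad\langle\mathcal T_Gz,\mathcal T_Gz'\rangle=\langle z,z'\rangle+\tfrac{n-2}{\sqrt{n-1}}[z,z']. \tag{3}$$
Since $G_i^2=I$, the vectors $v_j=\Sigma\mathcal T_G^jz$ satisfy
$$v_{j+1}=Wv_j-v_{j-1}\qquad(j\ge1). \tag{4}$$

**Lemma A.2 (Stability).** *W.o.p., for $j\le2J$, both $\mathcal T_G^j$ and the $j$-step solution operator of (4) have norm $O^*(1)$.*

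*Proof.* Recurrence (4) is solved by Chebyshev polynomials of the second kind in $W/2$. By Lemma A.1 and $\tau J^2\le1$, these have norm $O(J)$. For $\mathcal T_G$, use $\|(\mathcal T_G^{j+1}z)_i\|\le\|v_j\|+\|(\mathcal T_G^jz)_i\|$. ∎

## Appendix B: Lower Bounds

### B.1 Key Lemmas

There are parties $0,1,\dots,n$ and $*$. Party $i\in[n]$ holds $G_i$, and party $0$ holds a Haar matrix $Q\in SO(m)$. Let $X_i$ be the input of party $i$ together with unlimited private coins. In this subsection the $X_i$ are independent.

Let $\Pi$ be the current public information. Each message constrains only its sender, so the $X_i$ remain independent given $\Pi$. We use the following terms.

- An object is *local to $i$* if it is a function of $(\Pi,X_i)$.
- A block vector, block-diagonal matrix or direct sum of subspaces is *local* if its $i$th block is local to $i$.
- A party's local matrix is *fresh* if its law given $\Pi$ is the prior law of that party's matrix.
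- A *round* is one exchange of simultaneous messages.

Auxiliary objects are sampled with unused coins and do not affect the protocol.

**Lemma B.1 (Refreshing).** *Suppose some parties hold fresh matrices $H_i$, and at most $\ell$ further bits are sent. Then there are matrices $H'_i$, fresh afterwards, such that w.o.p.*
$$\sum_i\|H_i-H'_i\|_F^2\le C(\ell+n\sqrt m)/m.$$
*If the bits form one round, $H'_i$ can be chosen local already before the round.*

*Proof.* Condition on the old $\Pi$ and any public coins, and put $\delta=e^{-\sqrt m}$. Let $p_i$ be the probability that $X_i$ is consistent with the new messages. The product of the $p_i$ is at least the probability of those messages. It is therefore at least $2^{-\ell}\delta$, except with probability $\delta$.

The posterior of $H_i$ is at most $1/p_i$ times its prior. A set of posterior measure above $\delta$ thus has prior measure above $p_i\delta$. By concentration, its $r_i$-neighbourhood has prior measure at least $1-\delta$, where $r_i^2=\frac Cm\log\frac2{p_i\delta^2}$. Party $i$ samples $H'_i$ from Strassen's coupling, given $H_i$. Summing the $r_i^2$ proves the bound.

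In a round, the posterior of $H_i$ depends only on the old $\Pi$ and party $i$'s own message. This proves the last claim. ∎

**Lemma B.2 (Orthogonality).** *Let $H=(H_1,\dots,H_n)$ be fresh, let $z,z'$ be local, and let $a$ be local to party $0$. W.o.p., for $1\le j\le2J$,*
$$[z',\mathcal T_H^jz]=O^*(\tau^4)\|z'\|\|z\|,\qquad\langle a,\Sigma\mathcal T_H^jz\rangle=O^*(\tau^4)\|a\|\|z\|.$$

*Proof.* By linearity, assume that $z$ has a single nonzero block $z_{i_0}$, of norm one. Consider the following hypothetical continuation, with $\zeta^0=z$.

In round $s$, each party $i$ publishes $\lfloor\zeta_i^{s-1}\rceil$, and the matrices are refreshed to $H^s$. Then set $\zeta^s=\mathcal T_{H^s}\lfloor\zeta^{s-1}\rceil$. In round 1 only party $i_0$ speaks, so we keep $H_i^1=H_i$ for $i\ne i_0$. Lemma B.1 gives $\|H_i^s-H_i\|_F=O^*(1)$.

After round $s$, the block $\zeta_l^s$ is a fresh matrix applied to a public vector. That matrix is conditionally independent of the other parties' data. By (2), for any $U$ then local to a party other than $l$,
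$$\|U\zeta_l^s\|\le\tau^4\|U\|_F\|\zeta_l^s\|. \tag{5}$$

The matrix $H_i^{s+1}-H_i$ is local to $i$ after round $s$, and $(B\zeta^s)_i$ involves only blocks $l\ne i$. Hence, as long as no clipping occurs,
$$\zeta^{s+1}=\mathcal T_H\zeta^s+O^*(\tau^4)(1+\|\zeta^s\|).$$
This also holds for $s=0$, because $(Bz)_{i_0}=0$. By induction and Lemma A.2, no clipping occurs and $\zeta^j=\mathcal T_H^jz+O^*(\tau^4)$. Apply (5) with $U=z_i'^\top$ and with $U=a^\top$ to finish. ∎

For a unit vector $b$, called the *seed*, set
$$\xi^j=\mathcal T_G^j(b,\dots,b)/n,\qquad v_j=\Sigma\xi^j.$$
Then $v_0=b$, $v_1=\frac{n-1}nWb$, and (4) holds.

A *phase* is either one round or a *short phase*. A short phase is an arbitrary interaction of at most $c_*nm$ bits, where $c_*$ is a small absolute constant.

**Lemma B.3 (Limited progress).** *Suppose the parties communicate, then a uniform seed is drawn publicly, and then $P=O^*(1)$ phases take place. Suppose $O^*(m)$ bits are sent in total. Let $U_0$ be local to party $0$ at the end, with $\|U_0\|_F=O^*(1)$. W.o.p., for all $j\le J$,*
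$$\|U_0v_j\|\le\|U_0\|\,16^P2^{-j}+O^*(\sqrt\tau).$$

*Proof.* In this proof, $z_j$ and $\omega_j$ denote whole block vectors. Say that $(\omega_j)_{j\le J}$ is *driven by $(z_j)$ under $H$* if $\omega_j=\mathcal T_H\omega_{j-1}+z_j$, with $\omega_{-1}=0$.

Suppose $H$ is fresh and the $z_j=O^*(1)$ lie in a local subspace $K$ of dimension $O^*(\tau^{-2})$. The $z_j$ themselves need not be local. Let $U$ be local and block-diagonal, and let $U_0$ be local to party $0$, both of Frobenius norm $O^*(1)$. Apply Lemma B.2 to a local orthonormal basis of $K$ and to the rows of $U$ and $U_0$. Together with self-adjointness of $\mathcal T_H$, this gives, with errors $O^*(\tau^2)$,
$$UB\omega_j\approx UBz_j,\qquad[\omega_j,\omega_j]\approx[z_j,z_j],\qquad U_0\Sigma\omega_j\approx U_0\Sigma z_j. \tag{6}$$

Write $\|z\|_*=\max\{\|z\|,\|\Sigma z\|\}$. We show that after $p$ phases there are such $H,K,z,\omega$ with
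$$\|z_j\|_*\le16^p2^{-j},\qquad\omega_j-\xi^j=(p+1)O^*(\sqrt\tau),\qquad\dim K=(p+1)O^*(\tau^{-2}). \tag{7}$$
The lemma then follows from the last relation in (6). The middle property keeps $\omega_j$ and $z_j$ of size $O^*(1)$ with a fixed exponent. For this reason the errors of successive phases add rather than multiply.

*Start.* Refresh $G$ to $H$ just before $b$ is drawn. Take $K_i=\operatorname{span}(b)$, $z_0=\xi^0$, and $z_j=0$ for $j\ge1$. Then $(\mathcal T_G-\mathcal T_H)\omega_j=O^*(\tau^2)$, by (2) for $j=0$ and by (6) for $j\ge1$. Lemma A.2 gives (7).

*One phase.* Refresh $H$ to $H'$, and put $U=\operatorname{diag}(H_i-H_i')$. Enlarge $K$ to $K'$ by the eigenvectors of the blocks $U_i$ whose eigenvalues exceed $\tau$ in modulus. There are $O^*(\tau^{-2})$ of them. Define
$$z'_j=z_j+\operatorname{proj}_{K'}UB\omega_{j-1},$$
and let $\omega'$ be driven by $z'$ under $H'$. Without the projection we would have $\omega'=\omega$. So Lemma A.2 gives $\omega'_j=\omega_j+O^*(\tau)$.

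Using (6) before and after the phase, we get $[z'_j,z'_j]=[z_j,z_j]+O^*(\tau)$. By (3),
$$\|z'_j\|_*\le\|z'_j\|+\|z_j\|_*+O^*(\sqrt\tau)\le2\|z_j\|_*+\|UB\omega_{j-1}\|+O^*(\sqrt\tau).$$
Also, every $z$ satisfies $\|UBz\|\le\gamma\|z\|_*$, where $\gamma^2=4\sum_i\|U_i\|^2/(n-1)$. There are two cases.

- **A round.** Here $\gamma\le6$, since $\|U_i\|\le2$. The matrix $U$ is local before the round, so (6) gives $UB\omega_{j-1}=UBz_{j-1}+O^*(\tau^2)$. Thus $\|z'_j\|_*\le14\cdot16^p2^{-j}+O^*(\sqrt\tau)$.
- **A short phase.** Lemma B.1 gives $\gamma\le1/4$ if $c_*$ is small. Applying (6) after the phase gives $UB\omega_{j-1}=UBz'_{j-1}+O^*(\tau)$. Induction on $j$ yields $\|z'_j\|_*\le4\cdot16^p2^{-j}+O^*(\sqrt\tau)$.

Finally, shrink each $z'_j$ by a scalar so that $\|z'_j\|_*\le16^{p+1}2^{-j}$ holds exactly. By Lemma A.2 this changes $\omega'$ by $O^*(\sqrt\tau)$, which proves (7). ∎

We use two couplings between $u\in\mathbb R^m$ and the dual variable. Model I proves Theorems 3.3 and 3.5, and Model II proves Theorem 3.4. Write $\mathcal R=(I+k^2\mathcal L)^{-1}$.

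| Model | $\mathcal L$ | $\mathcal C(u,y)$ | $S$ | $\hat v_l$ |
|---|---|---|---|---|
| I | $W^2$ | $k\langle y,Wu\rangle-\frac12\langle y,y\rangle$ | $\mathcal R$ | $(-1)^lv_{2l}$ |
| II | $2I-W$ | $\langle y,u\rangle-\frac12\langle y,(2I+3k^2\mathcal L)y\rangle$ | $I-\mathcal R/3$ | $v_l$ |

On the event of Lemma A.1, $\mathcal C$ is 1-strongly concave in $y$, $\|\mathcal R\|\le2$, $\|S\|\le1$, and
$$\max_y\mathcal C(u,y)+\tfrac12\|u\|^2=\tfrac12\langle u,S^{-1}u\rangle. \tag{8}$$

In the *rounded recurrence*, the parties compute $v_1,v_2,\dots$ by publishing their rounded matrix–vector products, one round per step. By Lemma A.2 its errors are $O^*(1/m)$.

**Lemma B.4 (Input and output vectors).** *There is an absolute $\beta>0$ such that, for all large $k$, the rounded recurrence determines unit vectors $\mathsf{in}$ and $\mathsf{out}$ with the following properties w.o.p.*

1. *Up to $O^*(1/m)$, both are combinations of $v_0,\dots,v_J$ whose coefficients have $\ell_1$ norm $O(\sqrt k)$.*
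2. *The vector $\mathsf{in}$ is known after $2k$ rounds, and $\mathsf{out}$ involves only indices $j\ge14k$.*
3. *$\langle\mathsf{out},(I+S)\,\mathsf{in}\rangle\ge\beta$.*

*Proof.* Lemma B.2 shows that $[\xi^i,\xi^j]=O^*(\tau^4)$ for $i+j\ge1$, and that $\langle b,v_j\rangle=O^*(\tau^4)$ for $j\ge1$. Repeated use of (3) gives, up to $O^*(\tau^4)$,
$$\langle v_i,v_j\rangle\approx\langle\xi^0,\xi^{j-i}\rangle\approx0\quad(1\le i<j),\qquad\|v_j\|^2\approx\|\xi^1\|^2=\tfrac{n-1}n\quad(j\ge1).$$
So the $v_j$ are nearly orthogonal. In both models, $\mathcal L\hat v_l=2\hat v_l-\hat v_{l-1}-\hat v_{l+1}$ for $l\ge1$.

Fix a smooth $\varphi$ vanishing on $[16,\infty)$. In Model I, let $\varphi=\cosh$ on $[0,15]$ and $l_0=0$. In Model II, let $\varphi=\sinh$ on $[0,15]$ and $l_0=n/(n-2)$. With $t_l=(l+l_0)/k$, put
$$V=\tfrac{n-1}n\varphi(t_0)\hat v_0+\sum_{l\ge1}\varphi(t_l)\hat v_l,\qquad V_{\rm out}=\sum_{l\ge1}(\varphi-\varphi'')(t_l)\hat v_l,\qquad V_{\rm in}=\sum_{l<k}\hat v_l.$$

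The coefficient of $\hat v_0$ in $\mathcal LV$ is $\varphi(t_0)-\varphi(t_1)$ in Model I, and $\frac{2(n-1)}n\varphi(t_0)-\varphi(t_1)$ in Model II. Both are $O(k^{-2})$. The other coefficients are negative second differences of $\varphi$. Taylor expansion therefore gives $(I+k^2\mathcal L)V=V_{\rm out}+O(1)$, and so
$$\langle V_{\rm out},\mathcal RV_{\rm in}\rangle=\langle V,V_{\rm in}\rangle+O(\sqrt k)\ge ck.$$
The vectors $V_{\rm in}$ and $V_{\rm out}$ are nearly orthogonal and have norms of order $\sqrt k$. Normalize their computed versions, reversing the sign of $V_{\rm out}$ in Model II. ∎

### B.2 The Hard Instance

Choose absolute constants in the order $c_1,c_2,\eta,1/k_0$, each sufficiently small given $\beta$ and the preceding ones. Assume $k\ge k_0$, and put
$$\theta=\beta c_1/8,\quad\theta_0=c_2/4,\quad\varepsilon_0=c_2/30,\quad R=30\sqrt T,\quad M_1=\lceil e^{8m\tau}\rceil,\quad M_2=\lceil e^{32m\eta^2}\rceil.$$

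**Links.** Draw $T+1$ independent seeds, and let $\mathsf{in}_t,\mathsf{out}_t$ be the vectors of seed $t$. Write $\mathcal N(w)=\lfloor\frac45Qw+\frac35g\rceil$, with a new $g\sim N(0,I/m)$ at each use. For independent $g_t\sim N(0,I/m)$, set
$$a_t=\tfrac1{\sqrt2}(\lfloor g_t\rceil,\mathcal N(g_t)),\qquad p_t=\mathcal N(\mathsf{in}_{t+1}),\qquad o_t=\mathcal N(\mathsf{out}_t).$$
The *links* are $Z_0=p_0$ and $Z_t=(a_t,p_t,o_t)$ for $1\le t\le T$. Let $\nu$ be the law of such a triple when its four $m$-vectors are replaced by independent rounded $N(0,I/m)$ vectors.

**The table.** Party $*$ holds $p_0$ and a table with $T$ levels. Each level has $M_1$ entries. Entry $e$ consists of a *key* $a_e\in\mathbb R^{2m}$, a vector $p_e\in\mathbb R^m$, and a list $\mathcal O_e$ of $M_2$ *sensors* in $\mathbb R^m$.

First draw all these vectors independently from the marginals of $\nu$. Then *plant* each $Z_t$: choose a uniform entry $e_t$ of level $t$, overwrite its pair by $(a_t,p_t)$, and overwrite one uniform sensor by $o_t$. Party $*$ is not told these positions. The entries $e_t$ are *true*, and the others are *decoys*.

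Let
$$A=\begin{pmatrix}2I&-Q^\top\\-Q&2I\end{pmatrix}\succeq I,\qquad A^{-1}=\frac13\begin{pmatrix}2I&Q^\top\\Q&2I\end{pmatrix},\qquad\Gamma_e=\langle a_e,A^{-1}a_e\rangle.$$
Each $v_j$ is an operator of norm $O^*(1)$ applied to its seed. By (2), vectors from different seeds are therefore nearly orthogonal. Gaussian tail bounds, a union bound and Lemma B.4 now show that w.o.p.:

- **(G1)** All table vectors, and $p_0$, have norms in $[0.99,1.01]$.
- **(G2)** Distinct keys have inner products $O(\sqrt\tau)$, both Euclidean and with respect to $A^{-1}$. Distinct sensors have inner products $O(\eta)$.
- **(G3)** $\Gamma_e=2/3+o(1)$ for decoys, and $\Gamma_e=14/15+o(1)$ for true entries.
- **(G4)** $\langle o_{t+1},(I+QSQ^\top)p_t\rangle\ge\beta/2$ for $0\le t<T$.

The next two lemmas assume these properties and the event of Lemma A.1.

**The function.** Fix a smooth nondecreasing $\Psi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Since $\Psi\ge0$ and $\Psi''$ is bounded, $\Psi'^2\le C\Psi$. Define $h$ by $h(0)=0$ and $h'(s)=\frac54\min\{(s-\theta_0)_+,2\}$.

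For $q\in\mathbb R^{2m}$, let $s_e=\langle a_e,q\rangle$. Let $t(e)$ be the level of $e$, and put $n_t=\sum_{t(e)\ge t}\Psi(s_e)$. For $w\in\mathbb R^m$, define
$$p(q)=(1-\Psi(1+n_1))\,p_0+\sum_e\Psi(s_e)(1-\Psi(n_{t(e)}))\,p_e,$$
$$\chi(w,q)=c_1\langle p(q),w\rangle+c_2\sum_e\sum_{o\in\mathcal O_e}\Psi(\langle o,w\rangle/\theta)\tanh s_e,\qquad\psi_0=\chi+\sum_eh(s_e).$$

Informally, the last activated key pushes $w$ along its vector $p_e$. This triggers a sensor of the next level, which activates the next key.

Let $\varrho_1$ be a smooth radial map into the ball of radius $2$, equal to the identity on the unit ball, with a concave nondecreasing profile and bounded second derivative. Put $\varrho_R(q)=R\varrho_1(q/R)$ and $\psi(w,q)=\psi_0(\varrho_1(w),\varrho_R(q))$. For $x=(u,w,q)\in\mathbb R^{4m}$, set
$$\bar F(x,y)=\mathcal C(u,y)+\tfrac12\|u\|^2+\tfrac12\|w-Qu\|^2+\tfrac12\langle q,Aq\rangle-\psi(w,q). \tag{9}$$
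Let $\bar\Phi=\max_y\bar F$. In Model I we also allow $y$ to be restricted to the unit ball.

**Lemma B.5.** *The gradient of $\psi$ is $O(1)$-Lipschitz, and $\bar\Phi(0)-\inf\bar\Phi=O(T)$. On the region $\|w\|\le2$, $\|q\|\le2R$, we have $\|\nabla\chi\|\le0.01$.*

*Proof.* Consider vectors of norm at most $1.01$ whose pairwise inner products are at most $\delta\le\vartheta^2/(4r^2)$ in modulus. Suppose $\ell$ of them have inner product at least $\vartheta$ with a point of norm at most $r$. Then $\ell\vartheta\le r\sqrt{1.03\ell+\delta\ell^2}$. So $\ell\le1.4r^2/\vartheta^2$, and their Gram matrix has norm at most $2$.

Call a key *active* if $s_e\ge\theta_0$, and a sensor *active* if $\langle o,w\rangle\ge\theta$. By (G2), at any point of the region there are $O(T)$ active keys and $O(\theta^{-2})$ active sensors. Hence $\sum_eh(s_e)$ has value $O(R^2)$, gradient $O(R)$ and smoothness constant $O(1)$. The second term of $\chi$ and its first two derivatives are bounded by $C_\theta c_2$, where $C_\theta$ depends only on $\theta$.

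In $p(q)$, levels with $n_t>2$ contribute nothing near the point. The remaining levels satisfy $\sum\Psi(s_e)\le2$. For a unit direction $\dot q$, write $\dot s_e=\langle a_e,\dot q\rangle$. The Gram bound and $\Psi'^2\le C\Psi$ give, on these levels,
$$\sum|\Psi'(s_e)\dot s_e|\le C,\qquad\sum|\Psi''(s_e)|\dot s_e^2\le C.$$
So the coefficients of $p(q)$, and their first two directional derivatives, are bounded in $\ell_1$ by a constant depending only on $\Psi$. Therefore $\|\nabla\chi\|\le Cc_1+C_\theta c_2\le0.01$.

Composition with the radial maps preserves $O(1)$ smoothness, because $\|D^2\varrho_R\|=O(1/R)$. Finally, $\bar\Phi(0)=0$ and $\bar\Phi\ge-\sup\psi\ge-CT$. ∎

**Lemma B.6.** *If $\|\nabla\bar\Phi(u,w,q)\|\le\varepsilon_0$, then $\|q\|<R$ and $\langle a_T,q\rangle>2$.*

*Proof.* **Step 1: $u$ and $w$ are small.** The function $\mathcal H(u)=\max_y\mathcal C(u,y)$ is convex and minimized at $0$. Pairing the gradient with $(u,w)$ gives
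$$\langle\nabla\mathcal H(u),u\rangle+\|u\|^2+\|w-Qu\|^2\le0.02\|(u,w)\|.$$
The last two terms on the left sum to at least $\|(u,w)\|^2/3$, so $\|(u,w)\|\le0.06$.

If $y$ is restricted to the ball, the first term equals $\min\{\|kWu\|^2,\|kWu\|\}$. Hence $\|kWu\|<1$ and the restriction is inactive. In every case, (8) now yields
$$w=(I+QSQ^\top)\nabla_w\psi+O(\varepsilon_0). \tag{10}$$

**Step 2: $\|q\|<R$.** Write $\|q\|_A^2=\langle q,Aq\rangle$, and evaluate the $s_e$ at $\varrho_R(q)$. By concavity of the profile, $D\varrho_R(q)q$ is a multiple of $\varrho_R(q)$ with factor in $[0,1]$. Pairing the gradient with $q$ gives
$$\|q\|_A^2\le\sum_eh'(s_e)s_e+0.02\|q\|.$$
The $A^{-1}$-Gram matrix of the active decoy keys has norm at most $0.7$. So decoys contribute at most $\frac54\cdot0.7\|q\|_A^2=\frac78\|q\|_A^2$. True entries contribute at most $\frac52\sqrt{2T}\|q\|$. It follows that $\|q\|<R$, and both radial maps are locally the identity.

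**Step 3: only one vector $p_t$ acts.** Pair the $q$-gradient with $A^{-1}a_e$. By (G2),
$$\big|s_e-\Gamma_eh'(s_e)-\langle a_e,A^{-1}\nabla_q\chi\rangle\big|\le2\varepsilon_0. \tag{11}$$
In particular, $|s_e-\Gamma_eh'(s_e)|\le0.02$.

For a decoy, $\Gamma_eh'(s)\le\frac78s_+$, so $s_e<1$. For a true entry, $\Gamma_eh'(s)\ge1.1s$ on $[1,2]$, so $s_e\notin[1,2]$. Let $t$ be the last level with $s_{e_t}>2$, or $t=0$ if there is none. Then $p(\cdot)$ is identically $p_t$ near $q$.

**Step 4: $t=T$.** Suppose $t<T$. By (10) and (G4),
$$\langle o_{t+1},w\rangle\ge\beta c_1/2-O(C_\theta c_2+\varepsilon_0)\ge2\theta.$$
So $\Psi(\langle o_{t+1},w\rangle/\theta)=1$. Put $s=s_{e_{t+1}}\in[-0.02,1)$, where $\tanh's\ge0.4$.

Because $p(\cdot)$ is locally constant, $\nabla_q\chi$ is a nonnegative combination of boundedly many keys. Its coefficient on $a_{t+1}$ is at least $0.4c_2$. Now (11), (G2) and (G3) give
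$$s\ge0.93\,(h'(s)+0.4c_2)-3\varepsilon_0\ge s-\theta_0+0.37c_2-3\varepsilon_0>s,$$
a contradiction. ∎

### B.3 Finding the Last Key

**Lemma B.7.** *Let a deterministic protocol send at most $Tk\lfloor c_*nm\rfloor$ bits on the random instance and output $q$. Then*
$$\Pr[\,\|q\|\le R+1,\ \langle a_T,q\rangle\ge1\,]=o(1).$$

*Proof.* Pad the transcript and divide it into $T$ blocks of $k$ short phases. Let $\pi_t$ denote the first $t$ blocks. Given the links, let $\alpha_t(\pi)$ be the probability that a table with only $Z_0,\dots,Z_t$ planted is consistent with party $*$'s messages in $\pi$.

**A delayed experiment.** The real table is correlated with the other inputs, so Lemma B.3 does not apply to it. We instead plant the links during the run. Before block $t$, do the following.

1. If $t>1$, finish the rounded recurrence for seed $t-1$.
2. Draw seed $t$ publicly and run $2k$ rounds of its rounded recurrence.
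3. Party $0$ publishes $Z_{t-1}$, using private coins for the Gaussian vectors.
4. Party $*$ samples a new table with $Z_0,\dots,Z_{t-1}$ planted, conditioned on consistency with $\pi_{t-1}$. If this is impossible, it acts arbitrarily.

Then run block $t$ of the given protocol, which ignores the extra messages. After block $T$, generate $Z_T$ in the same way.

This experiment is a protocol on independent inputs with $O^*(m)$ bits. The matrices, seeds and links have the same joint law as in the real instance.

Given these variables, consider a transcript consistent with the other parties. Its real probability is $\alpha_T(\pi_T)$. When the conditionings are possible, its delayed probability is $\prod_t\alpha_{t-1}(\pi_t)/\alpha_{t-1}(\pi_{t-1})$. The ratio of the two is
$$\prod_{t=1}^T\rho_t,\qquad\rho_t=\frac{\alpha_t(\pi_t)}{\alpha_{t-1}(\pi_t)}. \tag{12}$$
We show by induction on $t$ that $\rho_t\ge(1-1/m)^2$ w.o.p. in the delayed experiment.

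**Few links make $\rho_t$ small.** The ratio $\alpha_{s-1}(\pi_s)/\alpha_{s-1}(\pi_{s-1})$ is at least the conditional probability of block $s$. W.o.p. this probability is at least $2^{-knm}e^{-m}$. With the induction hypothesis, we obtain $\alpha_{t-1}(\pi_t)\ge e^{-m^2}$.

Thus, given $\pi_t$ and the earlier links, the unplanted level $t$ has relative entropy at most $m^2$ from its product prior. Choose a uniform entry of this level and a uniform sensor of that entry. Write the posterior density of the resulting triple, relative to $\nu$, as $\rho'(a,p)\rho''(o\mid a,p)$. By Bayes' rule, $\rho_t$ is this density evaluated at $Z_t$.

The chain rule and convexity bound the relative entropy of the pair by $m^2/M_1$. They bound the conditional relative entropy of the sensor by $m^2/M_2$. Define
$$\mathcal S_1=\{\rho'<1-1/m\},\qquad\mathcal S_2=\{\rho'\ge1/2,\ \rho''<1-1/m\}.$$
Pinsker's and Markov's inequalities give
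$$\nu(\mathcal S_i)\le3m^2/\sqrt{M_i}. \tag{13}$$
Both sets are determined by $\Pi$ at the end of block $t$.

**The true link avoids these sets.** At the end of block $t$, refresh $Q$ to $Q'$, so that $\|Q-Q'\|_F=O^*(1)$. Only $3k+1$ phases have followed seed $t$. Lemmas B.3 and B.4 give
$$\|(Q-Q')\,\mathsf{out}_t\|\le C\sqrt k\,4^{-k}+o(1)\le\eta.$$

The vector $g_t$ and seed $t+1$ have not yet been used. By (2), $Q-Q'$ maps $g_t$ and $\mathsf{in}_{t+1}$ to vectors of norm $O^*(\tau)$. For the same reason, $g_t,\mathsf{in}_{t+1},\mathsf{out}_t$ are orthonormal up to $O^*(\tau)$.

The matrix $Q'$ is Haar and independent of $\Pi$ and of these three vectors. By Gram–Schmidt, their images under $Q'$ can be coupled within $O^*(\tau)$ to three independent $N(0,I/m)$ vectors that are independent of $(\Pi,g_t)$. Use these Gaussian vectors in place of $Qg_t$, $Q\,\mathsf{in}_{t+1}$ and $Q\,\mathsf{out}_t$ in the definition of $Z_t$. The resulting link has law exactly $\nu$ given $\Pi$.

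Now condition on everything except the added noise $\frac35g$. If the substitution moves the vectors by a total distance at most $\delta$, the Gaussian likelihood ratio has second moment at most $e^{16m\delta^2/9}$. By Cauchy–Schwarz, apart from the exceptional events, $Z_t$ lies in a $\Pi$-measurable set of $\nu$-measure at most $\alpha$ with probability at most $\sqrt\alpha\,e^{m\delta^2}$.

The set $\mathcal S_1$ involves only $(a,p)$, so we may take $\delta^2=\tau$ for it. For $\mathcal S_2$ we take $\delta=2\eta$. By (13), the two probabilities are at most $2me^{-m\tau}$ and $2me^{-4m\eta^2}$. This completes the induction.

**Conclusion.** In the delayed experiment, $q$ is fixed before $a_T$ is drawn. Given $q$ and $Q$, the key $a_T$ is a rounded centered Gaussian vector with covariance $O(1/m)$. So the event in the lemma fails w.o.p. By (12), it fails on the real instance with probability at least $(1-1/m)^{2T}(1-o(1))=1-o(1)$. ∎

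### B.4 Proof of the Lower Bounds in Theorems 3.3–3.5

Let $m=2\lfloor d/8\rfloor$. Extra coordinates of $x$ are unused, and each extra coordinate of $y$ carries the term $-\frac12y_j^2$.

**Distributing (9).** Parties $0$ and $*$ each consist of $\lfloor N/5\rfloor$ clients with identical inputs. The other $n\ge3N/5$ clients are parties $1,\dots,n$.

- Clients of party $0$ receive $\frac12\|w-Qu\|^2+\frac12\langle q,Aq\rangle$, and clients of party $*$ receive $-\psi$. Both terms are multiplied by $N/\lfloor N/5\rfloor\le9$.
- Party $i\in[n]$ receives $N$ times the term of $\mathcal C$ containing $G_i$.
- Every client receives the remaining terms, which do not depend on the inputs.

The resulting functions $\bar f_i$ average to $\bar F$.

**Scaling.** Set
$$f_i(x,y)=\lambda r^2\bar f_i(x/r,y/r'),\qquad\lambda=cL,\qquad r=\frac{\varepsilon}{\lambda\varepsilon_0},\qquad\mu=\frac{\lambda r^2}{r'^2}.$$
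For Theorems 3.4 and 3.5, the last equation defines $r'$. For Theorem 3.3, take $r'=D$, and the equation defines $\mu\asymp L/\kappa$.

By Lemma B.5, the $xx$, $xy$ and $yy$ smoothness constants of each $f_i$ are as follows.

- In Model I they are $O(\lambda)$, $O(k\sqrt{N\lambda\mu})$ and $\mu$. Take $k=\lfloor c'\sqrt{\kappa/N}\rfloor$.
- In Model II they are $O(\lambda)$, $\sqrt{\lambda\mu}$ and $O(k^2\sqrt N\mu)$. Take $k=\lfloor c'\sqrt\kappa\,N^{-1/4}\rfloor$.

For small $c,c'$, each $f_i$ is $L$-smooth. The hypotheses on $\kappa$ give $k\ge k_0$. In Model I every $f_i$ is $\mu$-strongly concave in $y$, and in Model II their average is. Also $\|\nabla f_i(0,0)\|=O(\varepsilon)$, which is at most $G_0$.

The initial gap is $O(\lambda r^2T)$, so we may take $T\asymp L\Delta/\varepsilon^2$. The condition on $d$ ensures the conventions of Appendix A. Hence the instance lies in the required class w.o.p.

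**Reduction.** If $\|\nabla\Phi(x)\|\le\varepsilon$, Lemma B.6 applies to $x/r$. If $\|\nabla\Phi_{1/2L}(x)\|\le\varepsilon$, the proximal point $\hat x$ satisfies $\|\nabla\Phi(\hat x)\|\le\varepsilon$ and $\|\hat x-x\|\le\varepsilon/(2L)\le r/2$. In both cases, the $q$-part of $x/r$ satisfies $\|q\|\le R+1$ and $\langle a_T,q\rangle\ge1$.

A correct randomized protocol thus produces such a $q$ with probability at least $2/3-o(1)$. So does some fixing of its coins. By Lemma B.7 it sends more than $Tk\lfloor c_*nm\rfloor=\Omega(dNkT)$ bits. Substituting $k$ and $T$ gives the three bounds. ∎

## Appendix C: Proof of the Upper Bounds

Here "poly" means polynomial in the quantities whose logarithms $\widetilde O$ hides. We measure lengths in units of $\varepsilon/L$ and gradients in units of $\varepsilon$. Note that $\mu\le\sigma$ in all three settings.

**Inner loop.** Use the coordinates $z=(\sqrt Lx,\sqrt\sigma y)$. Let $V_i$ be the descent–ascent operator of client $i$'s version of $F_{\bar x,\bar y}$, and let $V$ be the average. Almost everywhere, the Jacobian of $V_i$ is
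$$\begin{pmatrix}A_i&C_i\\-C_i^\top&B_i\end{pmatrix},\qquad I\preceq A_i\preceq3I,\quad\|C_i\|^2\le N,\quad\|B_i\|\le3L/\sigma,\quad\frac1N\sum_iB_i\succeq I.$$
If the components are concave, then $B_i^2\preceq3NB_i$. Otherwise $\sigma=L/\sqrt N$ and $B_i^2\preceq9NI$. Integrating along segments gives, in both cases and for an integer $\ell=O(N)$,
$$\|z-z'\|^2\le\langle Vz-Vz',z-z'\rangle,\qquad\frac1N\sum_i\|V_iz-V_iz'\|^2\le\ell\langle Vz-Vz',z-z'\rangle. \tag{14}$$

An SVRG epoch starts at $z_0=\tilde z$ and takes $15\ell$ steps
$$z_{s+1}=\operatorname{proj}\Big(z_s-\tfrac1{10\ell}(V_iz_s-V_i\tilde z+V\tilde z)\Big),$$
where $i$ is uniform and the projection is onto the feasible set. It returns a uniformly chosen $z_s$ with $s<15\ell$.

Let $z^*$ be the saddle point and $\phi(z)=\langle Vz-Vz^*,z-z^*\rangle$. By (14), $\|z-z^*\|^2\le\phi(z)\le\ell\|z-z^*\|^2$, and conditionally on the past,
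$$\mathbb E\|z_{s+1}-z^*\|^2\le\|z_s-z^*\|^2-\tfrac{0.18}\ell\phi(z_s)+\tfrac{0.02}\ell\phi(\tilde z).$$
Summing shows that an epoch multiplies $\mathbb E\phi$ by at most $13/27$.

Suppose rounding perturbs each step by at most $\delta$. Using $\|a+b\|^2\le(1+\frac1{1500\ell})\|a\|^2+O(\ell)\|b\|^2$, the same summation gives
$$\mathbb E\phi(\text{output})\le\tfrac12\phi(\tilde z)+O(\ell^2\delta^2).$$
So logarithmically many epochs, each sending $O(N)$ vectors, reach any inverse-polynomial accuracy with inverse-polynomial failure probability.

**Middle loop.** The function $\bar y\mapsto\min_x\max_yF_{\bar x,\bar y}$ is the Moreau envelope of a $\mu$-strongly concave dual function. It is $\sigma$-smooth and $\mu/2$-strongly concave. Its gradient is $\sigma(y^*-\bar y)$, where $y^*$ is the dual part of the saddle point.

We use the following consequence of [25, Proposition 4]. Start Nesterov's method at distance $r_0$ from the optimum of such a function, and allow gradient errors up to $\delta$. After $s$ steps the distance is at most
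$$\mathrm{poly}(\sigma/\mu)\,\big(e^{-cs\sqrt{\mu/\sigma}}r_0+\delta/\sigma\big).$$
Hence $\widetilde O(\sqrt{\sigma/\mu})$ inner solves locate the optimal $\bar y$ to inverse-polynomial accuracy.

By (14), the primal part of the saddle point is 1-Lipschitz in $\bar y$. At the optimal $\bar y$, it is the proximal point $\hat x$ of $\bar x$.

**Outer loop.** We have
$$\Phi_{1/2L}(\hat x)\le\Phi_{1/2L}(\bar x)-L\|\hat x-\bar x\|^2,\qquad\nabla\Phi(\hat x)=2L(\bar x-\hat x).$$
The envelope is $2L$-smooth and $\Phi$ is $O(\kappa L)$-smooth. With sufficiently small inverse-polynomial errors, the loop therefore stops after $O(L\Delta/\varepsilon^2)$ steps. Its output satisfies $\|\nabla\Phi\|\le\varepsilon/4$.

In the NC-C setting, this bound concerns the regularized problem, whose envelope gradient is then at most $\varepsilon/2$. Regularization lowers $\Phi$ by an amount in $[0,\mu D^2/2]$. The proximal objectives are $L$-strongly convex, so their minimizers differ by at most $D\sqrt{\mu/(2L)}$. The two envelope gradients thus differ by at most $\varepsilon/2$, and the output is $\varepsilon$-stationary.

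**Bit count.** By strong monotonicity and Assumption 3.1, all centers and saddle points have polynomial norm as long as the earlier solves have succeeded. The inner recursion bounds the second moments of all iterates polynomially.

By Markov's inequality and a union bound, with probability at least $2/3$ all solves succeed and all transmitted vectors have polynomial norm. The protocol aborts on overflow or on exceeding its step budget. Each vector then takes $\widetilde O(d)$ bits, and the total is
$$\widetilde O\Big(dN\sqrt{\sigma/\mu}\;\frac{L\Delta}{\varepsilon^2}\Big).$$
Substituting $\sigma$ and $\mu$ gives the upper bounds of Theorems 3.3–3.5. ∎
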